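# EXACT RATES FOR THE PROXIMAL POINT ALGORITHM AND THEIR BREAKDOWN IN DIMENSION FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar used second epi-derivatives on the normal cone to the solution set to bound the upper limit of the ratio of successive errors in the proximal point algorithm. We determine how far this bound can be strengthened to an actual limit. The setting is a convex function in finite dimensions that is twice epi-differentiable at the limit point. The iterations are nonterminating, with summable relative errors and proximal parameters tending to a finite positive value. The ratio converges if the normal cone has dimension at most three, or if the second-order remainder satisfies a Dini condition. When its limit is below one, the step and the error become parallel.

Neither threshold can be improved. Every solution set with a normal cone of dimension at least four admits nonconvergent ratios. In $\mathbb R^n$ with $n\ge4$, so does every remainder modulus violating the Dini condition, even for a strongly convex function with Lipschitz gradient. If the modulus is not prescribed, the failure can occur from almost every starting point. For $n\ge 4$, the curvatures corresponding to the extreme rates of one linearly convergent sequence can differ by a factor $e^{\Theta(n)}$, and by no more.

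**Keywords:** *proximal point algorithm, exact linear rates, directional convergence, second epi-derivatives, nonlinear eigenvalues, Dini condition, snowflake curves*

## 1 Introduction

Let $f$ be a proper, lower semicontinuous (lsc), convex function on a finite-dimensional Hilbert space $\mathcal H$, with $Z=\operatorname{argmin}f\neq\emptyset$. The proximal point algorithm [14] looks for a point of $Z$ through iterations

$$\|z^{k+1}-P_k(z^k)\|\le\varepsilon_k\min\{1,\|z^{k+1}-z^k\|\},\qquad P_k=(I+c_k\partial f)^{-1}. \tag{1.1}$$

We take $0<c_k\to c\in(0,\infty)$ and $\varepsilon_k\in[0,1)$ with $\sum_k\varepsilon_k<\infty$. The iterates then converge to some $\bar z\in Z$. We leave finite termination aside by assuming that no $z^k$ lies in $Z$. The speed and direction of approach are described by

$$r_k=\|z^k-\bar z\|,\qquad \rho_k=\frac{r_{k+1}}{r_k},\qquad u^k=\frac{z^k-\bar z}{r_k},\qquad v^k=\frac{z^k-z^{k+1}}{\|z^k-z^{k+1}\|}.$$

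Rockafellar [15, Theorem 2.3] discovered that, when $\|z^{k+1}-z^k\|$ is replaced by its square in (1.1),

$$\operatorname{dist}(u^k,N)\to0,\qquad \operatorname{dist}(v^k,N)\to0,\qquad\text{where } N=N_Z(\bar z). \tag{1.2}$$

This led him to a criterion for linear convergence involving only the normal cone $N$. Write $q=\frac12d^2f(\bar z\,|\,0)$, and let $S$ be the unit sphere. Under the same stopping rule, Theorems 2.4 and 3.3 of [15] give

$$\frac1{\hat a}:=\min_{N\cap S}q>0\quad\Longrightarrow\quad\limsup_k\rho_k\le\frac{\hat a}{\sqrt{\hat a^2+c^2}}. \tag{1.3}$$

He also asked whether (1.2) could be sharpened to $u^k-v^k\to0$. For general monotone mappings he ruled this out with a rotation of the plane, but a rotation is not a subgradient mapping.

Two questions therefore remain for minimization. Does $\rho_k$ have a limit? Do $u^k$ and $v^k$ come together?

Some second-order regularity is needed even on the real line. If $f'(x)=x(2+\sin\log|x|)$ and $c_k\equiv1$, exact iterations have $\rho_k=1/(3+\sin\log|z^{k+1}|)$. This has no limit, because $\log|z^k|$ decreases to $-\infty$ in steps shorter than $\pi/2$. We therefore assume throughout that $f$ is *twice epi-differentiable at $\bar z$ for $0$*:

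$$\text{the functions } x\mapsto\tau^{-2}[f(\bar z+\tau x)-f(\bar z)]\ \text{ epi-converge to } q \text{ as }\tau\searrow0. \tag{1.4}$$

This property is discussed in [15, Section 3] and holds for broad classes of nonsmooth functions [16, Chapter 13]. The function $q$ is then proper, lsc, convex, nonnegative and positively homogeneous of degree 2.

To measure the speed of convergence in (1.4), call $\omega:(0,1]\to(0,\infty)$ a *modulus* if it is nondecreasing and tends to 0 at 0. Let $e_cf(x)=\min_y\{f(y)+\|y-x\|^2/2c\}$. Epi-convergence of proper lsc convex functions implies uniform convergence of these envelopes on bounded sets [16, 7.37]. Hence there is a modulus with

$$|e_cf(\bar z+x)-f(\bar z)-e_cq(x)|\le\omega(\|x\|)\|x\|^2\quad\text{for small }x. \tag{1.5}$$

Our main examples have $q$ finite and satisfy the stronger condition

$$|f(\bar z+x)-f(\bar z)-q(x)|\le\omega(\|x\|)\|x\|^2\quad\text{for small }x. \tag{1.6}$$

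This implies (1.4). It also implies (1.5) with the same $\omega$, since a proximal step does not increase the distance to a minimizer.

We prove in Section 3 that $\rho_k$ converges, and that $u^k-v^k\to0$ unless the limit is 1, provided that

$$\dim N\le3\qquad\text{or}\qquad\int_0^1\frac{\omega(t)}t\,dt<\infty. \tag{1.7}$$

Our main results, in Section 4, show that both alternatives are sharp. Without them the ratio can oscillate forever, and even $r_k^{1/k}$ can fail to converge. In $\mathbb R^n$ with $n\ge 4$, the cosine between $u^k$ and $v^k$ can return infinitely often to a value exponentially small in $n$, from almost every starting point. A strongly convex minimization problem can thus come close to the behavior of Rockafellar's rotation. Bounds in Section 3 show that the exponential order is correct, although we do not determine the constant in the exponent.

The rate theorems in [14], [12], [15] and, recently, [11] give upper bounds, whose tightness over monotone mappings is studied in [18]. Finer information is available in one dimension [3], for gradient descent on generic smooth functions [4], and for exactly homogeneous functions [9], [6]. In the homogeneous case Rayleigh quotients decrease along the trajectory, and we borrow that idea. Under (1.4) their monotonicity holds only up to errors, and the issue is whether those errors can accumulate. Convergence of the direction $u^k$ itself is a different matter, which already fails for convex gradient flows in the plane [7].

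The geometric reason for the number three goes back to Kuiper [10]. He proved that the lengths of the double normals of a convex body form a null set in dimensions up to three, but can fill an interval from dimension four on; see also [13]. His example is related to Whitney's function that is nonconstant on an arc of critical points [19]. The relevance of such critical sets to perturbed gradient dynamics is known from Hurley [8] and Benaïm [5]. What we add is their realization in exact proximal iterations, the Dini threshold, and the exponential order of the oscillation.

## 2 Eigenvalues of the second epi-derivative

Call $\lambda\in(0,\infty)$ an *eigenvalue* of $q$, with *eigenvector* $u\in S$, if $\lambda u\in\partial q(u)$. Let $\Lambda$ be the set of eigenvalues, and put

$$d=\dim(N\cap\operatorname{dom}q)\le\dim N.$$

If $\varphi\ge0$ is convex and positively homogeneous of degree 2, then

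$$w\in\partial\varphi(x),\ y\in\operatorname{dom}\varphi\quad\Longrightarrow\quad\langle w,x\rangle=2\varphi(x),\quad\langle w,y\rangle\le2\sqrt{\varphi(x)\varphi(y)}. \tag{2.1}$$

The equation follows from the subgradient inequality along the ray through $x$. At the points $sy$ with $s>0$, the subgradient inequality then reads $\langle w,y\rangle\le s\varphi(y)+\varphi(x)/s$, and one minimizes over $s$.

**Theorem 2.1** (size of the spectrum). *The set $\Lambda$ is a compact, possibly empty, subset of $(0,\infty)$, and all eigenvectors lie in $N\cap\operatorname{dom}q$. The Lebesgue measure of $\log\Lambda$ is at most $6d$, and it is zero when $d\le3$.*

The last assertion is essentially Kuiper's theorem, or the $C^{1,1}$ Sard theorem in the plane [2]. We include a proof because $q$ may be degenerate or infinite in some directions.

**Proof.** For $z\in Z$ we have $q(z-\bar z)=0$. By (2.1), every eigenvector $u$ therefore satisfies $\langle u,z-\bar z\rangle\le0$, so it lies in $N\cap\operatorname{dom}q$. Its eigenvalue is $2q(u)$. Let $E$ be the set of eigenvectors and $\ell(u)=\log 2q(u)$. Applying (2.1) in both orders gives

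$$\langle u,u'\rangle\le e^{-|\ell(u)-\ell(u')|/2}\qquad\text{for }u,u'\in E. \tag{2.2}$$

When $\|u-u'\|\le1$, this implies $|\ell(u)-\ell(u')|\le2\|u-u'\|^2$. Finitely many sets of diameter 1 cover $S$, so $\ell$ is bounded. Since $\operatorname{gph}\partial q$ is closed, the set of pairs $(\lambda,u)$ is compact. Moreover, for some $C$,

$$|\ell(u)-\ell(u')|\le C\|u-u'\|^2\qquad\text{for all }u,u'\in E. \tag{2.3}$$

Let $\sigma$ be the measure of $\log\Lambda$. Select $u_t\in E$ measurably with $\ell(u_t)=t$ for $t\in\log\Lambda$, and put $G(s,t)=\langle u_s,u_t\rangle$. The positive semidefinite operator $A=\int u_t\otimes u_t\,dt$ has trace $\sigma$ and rank at most $d$. Therefore

$$\sigma^2\le d\operatorname{tr}A^2=d\iint G^2.$$

We have $\iint G=\|\int u_t\,dt\|^2\ge0$, and $G^2+G\le0$ wherever $G\le0$. By (2.2),

$$\iint G^2\le\iint(G^2+G)\le\iint\big(e^{-|s-t|}+e^{-|s-t|/2}\big)\le6\sigma.$$

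Thus $\sigma\le6d$.

Suppose now that $d\le3$. Using finitely many bi-Lipschitz charts, we may regard $E$ as a compact subset of the plane on which (2.3) holds. Every square $B$ has $\operatorname{diam}\ell(B\cap E)\le2C\operatorname{area}B$, so $\ell$ maps null sets to null sets. It remains to treat the density points of $E$.

Let $x$ be one, and fix an integer $m\ge1$. For $y\in E$ close enough to $x$, each point $x+j(y-x)/m$ with $0<j<m$ is within $\|y-x\|/m$ of $E$. We can therefore go from $x$ to $y$ in $E$ by $m$ steps of length at most $3\|y-x\|/m$. This gives

$$|\ell(y)-\ell(x)|\le9C\|y-x\|^2/m.$$

Hence $x$ lies in a dyadic square $B$ of side at most 1 with $\operatorname{diam}\ell(B\cap E)\le(36C/m)\operatorname{area}B$. The maximal squares of this kind do not overlap, and their total area is bounded independently of $m$. The image of the density points thus has outer measure $O(1/m)$ for every $m$, and is null. □

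## 3 Existence of an exact rate

Normalize so that $\bar z=0$ and $f(0)=0$. The mapping $J=(I+c\partial q)^{-1}$ is positively homogeneous and firmly nonexpansive. It is the gradient of $g=\frac12\|\cdot\|^2-c\,e_cq$, which is convex, nonnegative and positively homogeneous of degree 2. For $u\in S$ put

$$h(u)=\langle Ju,u\rangle=2g(u)\in[0,1],\qquad b(u)=Ju-h(u)u.$$

Then $u$ is an eigenvector for $\lambda$ exactly when $Ju=u/(1+c\lambda)$. Write $h_k=h(u^k)$ and, for large $k$, $\delta_k=\varepsilon_k+\sqrt{\omega(4r_k)}$, with $\omega$ from (1.5). The letter $C$ denotes constants independent of $k$.

**Lemma 3.1** (monotonicity up to a squared error). *As $k\to\infty$,*

$$\rho_ku^{k+1}-Ju^k\to0,\qquad h_k^2-o(1)\le\rho_k^2\le h_kh_{k+1}+o(1), \tag{3.1}$$

*and for all large $k$,*

$$h_k(h_{k+1}-h_k)\ge\tfrac12\|b(u^k)\|^2-C\delta_k^2. \tag{3.2}$$

**Proof.** Let $P=(I+c\partial f)^{-1}$. The function $D=c(e_cq-e_cf)$ has the 2-Lipschitz gradient $P-J$. For small $x\ne0$, put $s=\sqrt{\omega(2\|x\|)}\,\|x\|\le\|x\|$. By (1.5), every $e\in S$ satisfies

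$$s\langle\nabla D(x),e\rangle\le D(x+se)-D(x)+s^2\le(5c+1)s^2.$$

Consequently

$$\|P(x)-Jx\|\le(5c+1)\sqrt{\omega(2\|x\|)}\,\|x\|. \tag{3.3}$$

Now take $k$ large and set

$$u=u^k,\qquad x=P_k(z^k)/r_k,\qquad\theta_k=c/c_k-1,\qquad y=u+\theta_k(u-x).$$

We have $\|x\|\le1$, $\|u-x\|\le1$ and $\|y\|\le2$. The inclusion $r_k(u-x)/c_k\in\partial f(r_kx)$ says that $r_kx=P(r_ky)$. So $\|x-Jy\|\le C\delta_k$ by (3.3).

Let $x_\perp=x-\langle x,u\rangle u$. Then $y=t_ku-\theta_kx_\perp$, where $t_k=1+\theta_k(1-\langle x,u\rangle)\to1$. It follows that

$$\|x-t_kJu\|\le|\theta_k|\,\|x_\perp\|+C\delta_k.$$

Projecting on $u^\perp$ gives $\|x_\perp\|\le2\|b(u)\|+C\delta_k$. Also, (1.1) gives $\|z^{k+1}-r_kx\|\le2\varepsilon_kr_k$. Together these yield

$$\|Ju-t_k^{-1}\rho_ku^{k+1}\|\le4|\theta_k|\,\|b(u)\|+C\delta_k. \tag{3.4}$$

Finally, (2.1) applied to $g$ shows that

$$h_kh_{k+1}\ge\max\{0,\langle Ju,u^{k+1}\rangle\}^2=\|Ju\|^2-\operatorname{dist}^2(Ju,\mathbb R_+u^{k+1}).$$

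The distance is bounded by (3.4), while $\|Ju\|^2=h_k^2+\|b(u)\|^2$. Since $\theta_k\to0$ and $\delta_k\to0$, all the assertions follow. □

No growth condition on $f$ is needed in the next theorem.

**Theorem 3.2** (the three modes of convergence). *For nonterminating iterations (1.1) under (1.4), exactly one of the following holds:*

*(a) $\rho_k\to0$;*

*(b) $\rho_k\to1$;*

*(c) for some interval $[\lambda_-,\lambda_+]\subset\Lambda$, possibly a single point, the cluster values of $\rho_k$ are exactly the numbers $1/(1+c\lambda)$ with $\lambda\in[\lambda_-,\lambda_+]$.*

*In case (c),*

$$\frac{\lambda_+}{\lambda_-}\le e^{6d},\qquad\liminf_k\,\langle u^k,v^k\rangle\ge\sqrt{\frac{\lambda_-}{\lambda_+}}\ge e^{-3d}. \tag{3.5}$$

**Proof.** Let $\alpha=\liminf h_k$ and $\beta=\limsup h_k$. By (3.1), all cluster values of $\rho_k$ lie in $[\alpha,\beta]$. If $\alpha=\beta\in\{0,1\}$, we have (a) or (b).

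Otherwise, take any $s\in(\alpha,\beta)$, or $s=\alpha$ if $\alpha=\beta$. Then $0<s<1$. We claim that $h_k\to s$ and $b(u^k)\to0$ along a subsequence. For $\alpha=\beta$ this is immediate from (3.2). For $\alpha<\beta$, use the infinitely many $k$ with $h_k\ge s>h_{k+1}$, for which (3.2) gives

$$s(h_k-h_{k+1})+\tfrac12\|b(u^k)\|^2\le C\delta_k^2.$$

Along this subsequence $\rho_k\to s$, and any cluster point $u$ of $u^k$ has $Ju=su$. Thus $s=1/(1+c\lambda)$ with $\lambda\in\Lambda$. Compactness of $\Lambda$ extends this to the endpoints. So (c) holds, with

$$0<\alpha=\frac1{1+c\lambda_+}\le\beta=\frac1{1+c\lambda_-}<1.$$

The first bound in (3.5) now follows from Theorem 2.1.

For the second, let $\Omega$ be the set of cluster points of $u^k$. By (3.1), each $u\in\Omega$ satisfies $\alpha\le\|Ju\|\le\beta$ and is a positive multiple of $Ju'$ for some $u'\in\Omega$. Given $u\in\Omega$, we can therefore find points $x_j$, indexed by the integers $j\le1$, with

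$$x_0=u,\qquad x_{j+1}=Jx_j,\qquad\alpha\|x_j\|\le\|x_{j+1}\|\le\beta\|x_j\|.$$

Put $w_j=x_{j-1}-x_j$, a nonzero element of $c\partial q(x_j)$, and $a_j=\langle w_j,x_j\rangle=2cq(x_j)$. Applying (2.1) to $\langle w_{j+1},x_j\rangle$ and to $\langle w_j,x_{j+1}\rangle$ gives

$$a_{j+1}+\|w_{j+1}\|^2\le\sqrt{a_ja_{j+1}},\qquad a_j-\langle w_j,w_{j+1}\rangle\le\sqrt{a_ja_{j+1}}.$$

So every $a_j$ is positive, and the numbers $\nu_j=\|w_j\|^2/a_j$ satisfy

$$\nu_{j+1}\le\sqrt{a_j/a_{j+1}}-1\le\sqrt{\nu_j\nu_{j+1}}.$$

In particular $\nu_j\ge\nu_1$ for all $j\le1$. Since $a_{1-m}\le\|x_{-m}\|^2\le\alpha^{-2m}$, we obtain

$$(1+\nu_1)^m\le\sqrt{a_{1-m}/a_1}\le\alpha^{-m}/\sqrt{a_1}\qquad\text{for all }m\ge1.$$

Hence $1+\nu_1\le1/\alpha$. Now $\langle u,w_1\rangle=1-h(u)=a_1+\|w_1\|^2>0$, so

$$\frac{\langle u,w_1\rangle^2}{\|w_1\|^2}=(1-h(u))\Big(1+\frac1{\nu_1}\Big)\ge\frac{1-\beta}{1-\alpha}\ge\frac{\lambda_-}{\lambda_+}.$$

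By (3.1), $v^k\to w_1/\|w_1\|$ along any subsequence with $u^k\to u$. This proves (3.5). □

**Theorem 3.3** (exact rate and alignment). *In the setting of Theorem 3.2, suppose that $d\le3$, or that (1.5) holds with $\int_0^1\omega(t)\,dt/t<\infty$. Then $\rho_k$ converges. If its limit is less than 1, then $u^k-v^k\to0$.*

**Proof.** Case (b) needs no argument. In case (a), $v^k$ is the direction of $u^k-\rho_ku^{k+1}$, so $u^k-v^k\to0$. In case (c) it suffices, by (3.5), to show that $\lambda_-=\lambda_+$.

For $d\le3$ this follows from Theorem 2.1. Under the integral condition, the geometric decay of $r_k$ gives $\sum_k\omega(4r_k)<\infty$ over large $k$, and hence $\sum_k\delta_k^2<\infty$. Eventually $h_k\ge\alpha/2$, so (3.2) yields $h_{k+1}\ge h_k-C\delta_k^2$. The bounded sequence $h_k$ therefore converges, and $\alpha=\beta$. □

Twice epi-differentiability also improves the constant in (1.3), in every dimension.

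**Corollary 3.4** (the rate under Rockafellar's criterion). *In the setting of Theorem 3.2, use the squared step length in (1.1), and suppose that $1/\hat a=\min_{N\cap S}q>0$. Then*

$$\limsup_k\rho_k\le\frac{\hat a}{\hat a+2c}. \tag{3.6}$$

**Proof.** In case (b), $h_k\to1$, so a cluster point $u$ of $u^k$ has $Ju=u$ and $q(u)=0$. This is impossible, because $u\in N$ by (1.2). In case (c), an eigenvector $u$ for $\lambda_-$ lies in $N$, so $\lambda_-=2q(u)\ge2/\hat a$. Case (a) is trivial. □

## 4 Oscillating rates from dimension four on

All iterations in this section are exact, with $c_k\equiv c$. We first build a function $q$ with a curve of eigenvectors along which the eigenvalue increases. We then perturb $q$ so that the directions $u^k$ are repeatedly pushed along that curve.

The curve comes from a theorem of Assouad [1] on generalized von Koch curves; see also [17]. In the form we need, it states that there are $\Gamma:[0,1]\to\mathbb R^3$ and $A\ge1$ with

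$$A^{-1}|s-t|^{1/2}\le\|\Gamma(s)-\Gamma(t)\|\le A|s-t|^{1/2}\qquad\text{for all }s,t. \tag{4.1}$$

**Lemma 4.1** (a long curve on the sphere). *There is an absolute constant $\kappa>0$ such that, for every $n\ge4$, there are $T\ge2\kappa n$ and a curve $\gamma:[0,T]\to S\subset\mathbb R^n$, Hölder continuous with exponent $\frac12$, satisfying*

$$\langle\gamma(0),\gamma(T)\rangle=0,\qquad0\le\langle\gamma(s),\gamma(t)\rangle\le e^{-|s-t|/2}. \tag{4.2}$$

**Proof.** Translate and dilate $\Gamma$ so that $\Gamma(0)=0$ and $\|\Gamma(1)\|=1$. Inverse stereographic projection is bi-Lipschitz on bounded sets. It turns $\Gamma$ into a curve $\gamma$ on the unit sphere of $\mathbb R^4$ that has orthogonal endpoints and satisfies (4.1) with a new $A$.

Restrict $\gamma$ to a shortest parameter interval whose endpoints have orthogonal images. On this interval all inner products are nonnegative, since a negative one would produce a shorter such interval by continuity. Also

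$$\langle\gamma(s),\gamma(t)\rangle=1-\tfrac12\|\gamma(s)-\gamma(t)\|^2\le e^{-|s-t|/(2A^2)}.$$

An affine change of parameter gives (4.2) on some interval $[0,T_0]$.

For general $n$, let $m=\lfloor(n-1)/3\rfloor\ge n/6$. Choose orthonormal vectors $e_0,\dots,e_m$ and $e_j',e_j''$ for $1\le j\le m$. Concatenate $m$ isometric copies of the curve, with the $j$th running from $e_{j-1}$ to $e_j$ in the span of $e_{j-1},e_j,e_j',e_j''$. Nonadjacent copies are orthogonal. For points $x,y$ on copies $j$ and $j+1$, we have $\langle x,y\rangle=\langle x,e_j\rangle\langle e_j,y\rangle$. So (4.2) holds with $T=mT_0$, and we can take $\kappa=T_0/12$. □

Fix this curve, and write

$$p=\gamma(0),\qquad p'=\gamma(T),\qquad Q=\{sp-s'p'\mid s,s'\ge0\}.$$

**Lemma 4.2** (the homogeneous model). *There are numbers $0<\lambda_0<\lambda_1=1/c$ with $\lambda_1/\lambda_0\ge e^{\kappa n}$, and an even, strongly convex function $q$ on $\mathbb R^n$, positively homogeneous of degree 2 and with Lipschitz gradient, such that:*

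*(i) each $\gamma(t)$ is an eigenvector, with eigenvalue increasing strictly from $\lambda_0$ to $\lambda_1$;*

*(ii) $\nabla q(sp-s'p')=\lambda_0sp-\lambda_1s'p'$ for $s,s'\ge0$;*

*(iii) $\min_Sq=\lambda_0/2$, and every local minimizer of $q$ on $S$ lies in $\pm\gamma([0,T])$ or in $\pm Q$.*

**Proof.** For $t\in[0,T]$ and $\phi\in[0,\pi/2]$, consider the pairs

$$y_t=e^{-t/2}\gamma(t),\qquad w_t=e^{t/2}\gamma(t),$$

$$\tilde y_\phi=(\cos\phi)p-e^{-T/2}(\sin\phi)p',\qquad\tilde w_\phi=(\cos\phi)p-e^{T/2}(\sin\phi)p'.$$

Let $Y$ be the set of all the $y_t$ and $\tilde y_\phi$. Each pair $(y,w)$ has $\langle w,y\rangle=1$. We claim that $|\langle w,y'\rangle|\le1$ for every $y'\in Y$.

For $\langle w_t,y_s\rangle$ this follows from (4.2), and $\langle\tilde w_\phi,\tilde y_{\phi'}\rangle=\cos(\phi-\phi')$. The mixed products are

$$\langle w_t,\tilde y_\phi\rangle=e^{t/2}\langle\gamma(t),p\rangle\cos\phi-e^{(t-T)/2}\langle\gamma(t),p'\rangle\sin\phi,$$

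$$\langle\tilde w_\phi,y_t\rangle=e^{-t/2}\langle\gamma(t),p\rangle\cos\phi-e^{(T-t)/2}\langle\gamma(t),p'\rangle\sin\phi.$$

By (4.2), each is a difference of two numbers in $[0,1]$, which proves the claim.

Let $j_K$ be the gauge of the compact set $K=\operatorname{conv}(Y\cup-Y)$, and let $q_0=\frac12j_K^2$. For each pair $(y,w)$, the claim gives $j_K\ge\langle w,\cdot\rangle$ and $j_K(y)=1$. Hence

$$q_0(x)\ge j_K(x)-\tfrac12\ge q_0(y)+\langle w,x-y\rangle,$$

which means $w\in\partial q_0(y)$. Thus $e^t\gamma(t)\in\partial q_0(\gamma(t))$, and $sp-e^Ts'p'\in\partial q_0(sp-s'p')$ for $s,s'\ge0$.

Put $\chi(\lambda)=\delta+\lambda/(1+\delta\lambda)$, with $\delta>0$ so small that $\chi(e^T)/\chi(1)\ge e^{T/2}$. Define

$$q=\sigma\big(e_\delta q_0+\tfrac\delta2\|\cdot\|^2\big),\qquad\sigma=\frac1{c\chi(e^T)}.$$

This function is even, homogeneous and strongly convex, with Lipschitz gradient. The subgradients just found determine $(I+\delta\partial q_0)^{-1}$ on the curve and on $Q$. They give (i), with eigenvalues $\sigma\chi(e^t)$, and (ii). Since $K$ lies in the unit ball, $q_0\ge\frac12\|\cdot\|^2$. Therefore $q\ge\frac12\lambda_0\|\cdot\|^2$, with equality at $p$.

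Finally, let $v$ be a local minimizer of $q$, and hence of $e_\delta q_0$, on $S$. Put $x=(I+\delta\partial q_0)^{-1}v$. If $x=0$, then $e_\delta q_0(v)=1/(2\delta)$, which is an upper bound for $e_\delta q_0$ on $S$. All nearby unit vectors would then have proximal point 0, and would lie in $\partial q_0(0)=K^\perp$. That is impossible, since $K^\perp$ is a proper subspace.

So $x\ne0$. Stationarity on $S$ makes $x$ parallel to $v$, and $\langle x,v\rangle\ge\|x\|^2$ gives $x=\|x\|v$. Let $y=x/j_K(x)$. If $y$ were not an extreme point of $K$, there would be points $y'\in K$ arbitrarily near $y$ with $\|y'\|>\|y\|$. For $v'=y'/\|y'\|$ and $x'=\|x\|v'$, we would have

$$q_0(x')\le\frac{\|x\|^2}{2\|y'\|^2}<q_0(x),\qquad\|v'-x'\|=\|v-x\|.$$

This contradicts local minimality. Hence $y\in Y\cup-Y$, which proves (iii). □

Let $\mu$ be a strong convexity constant for $q$, and $M$ a Lipschitz constant for $\nabla q$. Then

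$$m_0\|x\|\le\|Jx\|\le m_1\|x\|,\qquad m_0=\frac1{1+cM},\quad m_1=\frac1{1+c\mu}<1.$$

The map $\Phi(u)=Ju/\|Ju\|$ is continuous on $S$ and fixes every point $\pm\gamma(t)$. On $\pm Q$, the map $J$ multiplies the $p$ coordinate by $\beta=1/(1+c\lambda_0)$ and the $p'$ coordinate by $\alpha=\frac12<\beta$.

Let $u^*\in Q\cap S$ be the direction of $\sqrt{1-\alpha}\,p-\sqrt{1-\beta}\,p'$. Its backward orbit under $\Phi$ tends to $-p'$, and its forward orbit tends geometrically to $p$. Since $(1-\alpha)/(1-\beta)=\frac12(1+\lambda_1/\lambda_0)$,

$$\frac{\langle u^*,u^*-Ju^*\rangle^2}{\|u^*-Ju^*\|^2}=\frac{4(1-\alpha)(1-\beta)}{(2-\alpha-\beta)^2}<\min\Big\{1,\frac{8\lambda_0}{\lambda_1}\Big\}. \tag{4.3}$$

By a *chain with jumps $\eta_k$* we mean a finite or infinite sequence in $S$ with $\|u^{k+1}-\Phi(u^k)\|\le\eta_k$. The next lemma realizes a jump of size $\eta$ through a relative change of order $\eta^2$ in the function. Fix $\vartheta\in(0,\frac12)$ with $(1+\vartheta)m_1<1-\vartheta$.

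**Lemma 4.3** (realization of chains). *There is a constant $C_0$, depending on $q$ and $c$, such that each $\epsilon\in(0,\mu/2]$ admits an $\bar\eta>0$ with the following property. For any chain with jumps $\eta_k\le\bar\eta$ and any $r_0>0$, the points*

$$z^0=r_0u^0,\qquad z^{k+1}=\|Jz^k\|\,u^{k+1}$$

*are exact proximal iterates for a function $q+\varphi$. Here $\varphi$ is $C^\infty$ off the origin, $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\nabla\varphi$ is $\epsilon$-Lipschitz. The function $\varphi$ vanishes outside the disjoint shells $D_k=\{x\mid|\,\|x\|-r_{k+1}|\le\vartheta r_{k+1}\}$, and*

$$|\varphi(x)|\le C_0\epsilon^{-1}\eta_k^2\|x\|^2\qquad\text{on }D_k. \tag{4.4}$$

**Proof.** The shells are disjoint because $r_{k+1}\le m_1r_k$. Put $\xi^k=(z^k-z^{k+1})/c-\nabla q(z^{k+1})$. This expression would vanish with $Jz^k$ in place of $z^{k+1}$, and $\|z^{k+1}-Jz^k\|\le\eta_kr_{k+1}$. Hence

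$$\|\xi^k\|\le(M+1/c)\eta_kr_{k+1}.$$

Fix a smooth $\psi:\mathbb R^n\to[0,1]$ supported in the unit ball, with $\psi(0)=1$. Define $\varphi_k=0$ if $\eta_k=0$, and otherwise

$$\varphi_k(x)=\langle\xi^k,x-z^{k+1}\rangle\,\psi\Big(\frac{x-z^{k+1}}{s_k}\Big),\qquad s_k=\frac{C_1\eta_kr_{k+1}}\epsilon.$$

The Hessian of $\varphi_k$ has norm at most $C_\psi\|\xi^k\|/s_k$, for a constant $C_\psi$ depending only on $\psi$. This is at most $\epsilon$ if $C_1=C_\psi(M+1/c)$. With $\bar\eta=\epsilon\vartheta/C_1$, the support of $\varphi_k$ lies in $D_k$.

Let $\varphi=\sum_k\varphi_k$. On $D_k$ we have $\|x\|\ge r_{k+1}/2$ and $|\varphi_k|\le\|\xi^k\|s_k$, which gives (4.4). There we also have $\|\nabla\varphi_k(x)\|\le\epsilon s_k\le\epsilon\|x\|$. So $\varphi$ is $C^1$ at the origin, and the Hessian bound makes $\nabla\varphi$ globally $\epsilon$-Lipschitz. In particular, $q+\varphi$ is strongly convex with minimizer 0.

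Finally, $\nabla\varphi(z^{k+1})=\xi^k$, which says that $z^k=z^{k+1}+c\nabla(q+\varphi)(z^{k+1})$. □

**Theorem 4.4** (sharpness of the Dini condition and of the exponential bounds). *Let $n\ge4$ and $c>0$, and let $\omega$ be any modulus with $\int_0^1\omega(t)\,dt/t=\infty$. There is a strongly convex $f$ on $\mathbb R^n$, with Lipschitz gradient and satisfying (1.6) at its minimizer, for which some exact proximal sequence falls under case (c) of Theorem 3.2 with*

$$\frac{\lambda_+}{\lambda_-}\ge e^{\kappa n},\qquad\liminf_k\,\langle u^k,v^k\rangle^2<\min\Big\{1,\frac{8\lambda_-}{\lambda_+}\Big\}.$$

*For this sequence (3.6) is an equality, and $r_k^{1/k}$ has the same two distinct lower and upper limits as $\rho_k$.*

**Proof.** In Lemma 4.3 take $\epsilon=\mu/2$, $r_0=1$ and

$$\eta_k^2=\min\{\bar\eta^2,\ \epsilon\,\omega(m_0^{k+1}/2)/C_0\}.$$

On $D_k$ we have $m_0^{k+1}/2\le\|x\|<1$. So by (4.4), any chain with these jumps yields a function $f=q+\varphi$ satisfying (1.6). Divergence of the integral gives $\sum_k\eta_k^2=\infty$.

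Let $C_\gamma$ be a Hölder constant for $\gamma$. Starting from $p$, build the chain by four moves.

1. Travel along $\gamma$, increasing the parameter at step $k$ by $(\eta_k/C_\gamma)^2$, or by less at the last step. Since $\sum_k\eta_k^2=\infty$, the chain reaches $p'$.

2. Stay at $p'$ for a while.

3. Jump to a point on the backward orbit of $-u^*$ that is within $\eta_k$ of $p'$. Follow $\Phi$ exactly, through $-u^*$ and beyond. The distance to $-p$ decays geometrically, whereas $\sum_k\eta_k^2=\infty$. So at some later step $\|\Phi(u^k)+p\|\le\eta_k$, and we jump to $-p$.

4. Stay at $-p$ for a while.

Repeat with all signs reversed, and continue in this way forever.

All the values $\rho_k=\|Ju^k\|$ lie in $[\alpha,\beta]$. They equal $\alpha$ at $\pm p'$ and $\beta$ at $\pm p$. Hence $[\lambda_-,\lambda_+]=[\lambda_0,\lambda_1]$. The angle estimate follows from (4.3) at the visits to $\pm u^*$. By Lemma 4.2(iii), $\hat a=2/\lambda_0$, so $\beta=\hat a/(\hat a+2c)$.

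In the $j$th repetition, prolong moves 2 and 4 until $r_k^{1/k}=(\rho_0\cdots\rho_{k-1})^{1/k}$ is within $1/j$ of $\alpha$ and of $\beta$, respectively. This gives the last assertion. □

That construction follows a single sequence. If the modulus is not prescribed, one function can serve almost all starting points.

**Theorem 4.5** (oscillation from almost every starting point). *Let $n\ge4$ and $c>0$. There is a strongly convex $f$ on $\mathbb R^n$, with Lipschitz gradient and satisfying (1.6) at its minimizer for some modulus, such that for almost every $z^0$ the exact proximal sequence falls under case (c) of Theorem 3.2 with*

$$\frac{\lambda_+}{\lambda_-}\ge e^{\kappa n},\qquad\liminf_k\,\langle u^k,v^k\rangle^2<\min\{1,8e^{-\kappa n}\}.$$

**Proof.** We first show that, for every $\eta>0$ and $u\in S$, some finite chain from $u$ with jumps $\eta$ visits $p$, $p'$ and $u^*$.

Let $U$ be the set of endpoints of finite chains from $u$ whose jumps are strictly less than $\eta$. Let $v$ minimize $q$ over $\operatorname{cl}U$. By continuity of $\Phi$, the set $U$ contains every unit vector at distance less than $\eta$ from $\Phi(v)$.

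The point $Jv$ minimizes $cq+\frac12\|\cdot-v\|^2$. If $\Phi(v)\ne v$, the competitor $\|Jv\|v$ is strictly closer to $v$. This forces $q(\Phi(v))<q(v)$, contrary to the choice of $v$. So $v=\Phi(v)$ belongs to $U$ and is a local minimizer of $q$ on $S$. The only fixed points of $\Phi$ in $\pm Q$ are $\pm p$ and $\pm p'$. By Lemma 4.2(iii), $v$ therefore lies on $\pm\gamma$. From there, the moves in the preceding proof complete the chain.

Next fix $\epsilon\in(0,\mu/2]$. Call a finite run of iterates an *$\epsilon$-tour* if its directions come within distance less than $\epsilon$ of each of $p,p',u^*$. Consider the compact set

$$X=\{x\mid\|Jx\|\le1\le\|x\|\}.$$

For $x\in X$, choose a chain from $x/\|x\|$ with first jump 0 and later jumps at most $\bar\eta$, which visits $p,p',u^*$ after its first step. Lemma 4.3, with $r_0=\|x\|$, gives a perturbation that produces an $\epsilon$-tour from $x$. It has compact support in $\{0<\|\cdot\|<1\}$, because $(1+\vartheta)r_2\le(1+\vartheta)m_1<1$. By continuity, it also produces an $\epsilon$-tour from all points near $x$.

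By compactness there are finitely many such perturbations $\varphi^1,\dots,\varphi^m$ and a number $\tau\in(0,\frac12)$ with two properties:

- Their supports lie in $\{\tau<\|\cdot\|<1\}$.
- From each $x\in X$, the iterates of some $q+\varphi^i$ complete an $\epsilon$-tour, after the first step, before their norms fall below $\tau$.

All these iterates after $x$ have norm at most 1. Indeed, the norms decrease, and a first iterate of norm greater than 1 would have to equal $Jx$.

We now add rescaled copies of these perturbations in successive shells. The iterates are characterized by $z^k=z^{k+1}+c\nabla f(z^{k+1})$. So a change inside the open ball of radius $R$ that preserves convexity does not affect the iterates of norm at least $R$.

Suppose the function built so far agrees with $q$ on the ball of radius $R$. If $\|z^0\|\ge R$, the last iterate of norm at least $R$ lies in $RX$. Adding one of the functions $R^2\varphi^i(\cdot/R)$ thus gives this sequence an $\epsilon$-tour with norms in $[\tau R,R]$. For any measurable set of such starting points, some single $i$ serves at least the fraction $1/m$ of its Gaussian measure. After adding that copy, we can repeat with radius $\tau R$ without disturbing the tours already made.

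Carry this out in rounds, with $\epsilon=\epsilon_j\searrow0$ in round $j$. Let $R_j$ be the radius at the start of that round. Repeat the operation at least once, until the starting points with $\|z^0\|\ge R_j$ not yet served in the round have Gaussian measure at most $2^{-j}$. Then $R_j\to0$.

The perturbations have disjoint supports. The Hessian of their sum $\varphi$ is therefore bounded by $\mu/2$ and tends to 0 at the origin. Since $\varphi$ and $\nabla\varphi$ vanish on the spheres of radius $R_j$, integration along rays gives $\nabla\varphi(x)=o(\|x\|)$ and $\varphi(x)=o(\|x\|^2)$. So $f=q+\varphi$ has the required regularity.

By the Borel–Cantelli lemma, almost every $z^0$ is served in all but finitely many rounds. For such $z^0$, each of $p,p',u^*$ is a cluster point of $u^k$. By (3.1), $\alpha$ and $\beta$ are cluster values of $\rho_k$. Hence case (c) holds with $[\lambda_-,\lambda_+]\supset[\lambda_0,\lambda_1]$. The angle estimate follows from (3.1) and (4.3). □

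So far the minimizer has been unique. The last result shows that no further information about the shape of $Z$ can relax the condition $\dim N\le3$ in (1.7).

**Theorem 4.6** (sharpness for every solution set). *Let $Z\subset\mathcal H$ be closed and convex, let $\bar z\in Z$ have $\dim N_Z(\bar z)\ge4$, and let $c>0$. There is a convex $f$ with Lipschitz gradient that vanishes on $Z$, majorizes a positive multiple of $\operatorname{dist}^2(\cdot,Z)$, satisfies (1.4), and has a nonterminating exact proximal sequence converging to $\bar z$ for which $\rho_k$ has no limit.*

**Proof.** Take $\bar z=0$ and $V=\operatorname{span}N$. Place the model of Lemma 4.2 in $V$, rotated so that $p\in\operatorname{ri}N$. Choose $t_0>0$ with $\gamma([0,t_0])\subset\operatorname{ri}N$. As in move 1, let a chain travel back and forth along this subarc forever, with jumps $\eta_k=\eta/\sqrt{k+1}$.

For small $\eta$, Lemma 4.3 gives a strongly convex function $f_0=q+o(\|\cdot\|^2)$ on $V$ with Lipschitz gradient, together with iterates $z^k\to0$. By Lemma 4.2(i), $\rho_k$ takes two different values infinitely often. Moreover,

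$$z^k-z^{k+1}=r_k\big[(1-\rho_k)u^k+\rho_k(u^k-u^{k+1})\big].$$

Here $\rho_k\le m_1<1$, $\|u^k-u^{k+1}\|\le\eta$, and $u^k$ stays in a compact subset of $\operatorname{ri}N$. So all these steps lie in $N$ if $\eta$ is small enough.

Extend $f_0$ and $q$ to $\mathcal H$ by adding the squared norm of the $V^\perp$ component, and set

$$f(x)=\min_{z\in Z}f_0(x-z).$$

This convex function vanishes on $Z$ and has the required growth. Its gradient is Lipschitz because its conjugate, the sum of $f_0^*$ and the support function of $Z$, is strongly convex.

The vector $w=(z^k-z^{k+1})/c=\nabla f_0(z^{k+1})$ lies in $N$. Hence, for all $x\in\mathcal H$ and $z\in Z$,

$$f_0(x-z)\ge f_0(z^{k+1})+\langle w,x-z^{k+1}\rangle.$$

It follows that $f(z^{k+1})=f_0(z^{k+1})>0$ and $w\in\partial f(z^{k+1})$. The same points $z^k$ are therefore nonterminating proximal iterates for $f$.

To verify (1.4), write

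$$\tau^{-2}f(\tau x)=\min_{y\in Z/\tau}\tau^{-2}f_0(\tau(x-y)).$$

The functions $\tau^{-2}f_0(\tau\,\cdot)$ are uniformly coercive and converge to $q$ uniformly on bounded sets. As $\tau\searrow0$, the sets $Z/\tau$ increase, and their union is dense in the tangent cone $T_Z(0)$. So the left side converges pointwise to $\min_{y\in T_Z(0)}q(x-y)$. For finite convex functions this implies epi-convergence [16, 7.17]. □

Together, Theorems 3.3 and 4.6 settle the matter for each solution set $Z$ and limit point $\bar z$. Twice epi-differentiability guarantees convergence of $\rho_k$ if and only if $\dim N_Z(\bar z)\le3$.
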